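\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}

\title{Interpolation of Random Hyperplanes\\ by a Single Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an infinite sequence of independent pairs, each made of a uniform
point of $[0,1]^d$ and an independent uniform $k$-plane, $1\le k<d$. For a
class of uniformly immersed surfaces with bounded second derivatives,
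Arias-Castro showed that the largest number of the first $n$ pairs that a
surface can interpolate is of order $n^\rho$, where $\rho=k/(k+(d-k)(k+2))$.
The best surface changes with $n$. We determine what one surface of that class
can do for all $n$ at once. Almost surely, for every nondecreasing sequence
$(a_n)$, some surface interpolates at least $a_n$ of the first $n$ pairs for
all large $n$ if and only if $\sum_n n^{-1}\Phi(a_n/n^\rho)<\infty$. Here
$\Phi$ is an explicit power, with a logarithmic correction when $k=2$ or $k=4$.
For curves in the plane the condition reads $\sum_n a_n^4/n^2<\infty$. For
H\"older functions interpolating random derivatives, we obtain a similar
criterion when the smoothness is an integer, and show that a single function
attains the full rate when it is not.
\end{abstract}

\section{Introduction}

In the contour integration experiments of Field, Hayes and Hess \cite{FHH}, an
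observer looks for a smooth curve among randomly placed and randomly oriented
segments. To judge whether a perceived curve is real, one needs to know how
many segments a curve can be tangent to by chance. For $n$ segments in the
square and curves of bounded length and curvature, the answer is of order
$n^{1/4}$, as shown by Arias-Castro, Donoho, Huo and Tovey \cite{ADHT}.
Arias-Castro \cite{A} found the order of magnitude in every dimension and
codimension. Related results are known for paths under H\"older or energy
constraints \cite{BT} and for convex chains \cite{AB,BS}.

In all these results the curve is chosen anew for each $n$. Suppose instead
that segments keep arriving. A curve that is really there stays in place, so
the relevant question becomes how well \emph{one} curve can do by chance, at
all sample sizes together.

The same distinction is classical for lattice points. Jarn\'{\i}k \cite{J}
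showed that a strictly convex curve in the unit square can contain on the order
of $n^{2/3}$ points of $n^{-1}\mathbb{Z}^2$, and Petrov \cite{P} showed that a
fixed curve contains only $o(n^{2/3})$. For a Poisson imitation of these
lattices, Gravin, Petrov, Robins and Shiryaev \cite{GPRS} constructed a fixed
strictly convex curve on which the count tends to infinity. We know of no
earlier work on a single surface in the setting of \cite{ADHT,A}. In the
setting of \cite{A} we identify all the attainable rates of growth.

\medskip

Fix $1\le k<d$ and $\beta\ge1$, and let $\bbG(k,d)$ be the Grassmannian of
linear $k$-planes in $\bbR^d$. We write $\|\cdot\|$ for the Euclidean norm and
$\|\cdot\|_\infty$ for the supnorm. As in \cite{A}, let $\cF$ consist of the
injective, twice differentiable maps $f:[0,1]^k\to[0,1]^d$ such that, for all
$x$ and all $i,j\in\{1,\dots,k\}$,
\begin{itemize}
\item $1/\beta\le\|\partial_if(x)\|_\infty\le\beta$;
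\item $\|\partial_{ij}f(x)\|_\infty\le\beta$;
\item if $k\ge2$, the angle between $\partial_if(x)$ and the span of the other
first partial derivatives is at least $1/(2\beta(d-k))$.
\end{itemize}
Such a map \emph{interpolates} $(z,w)\in[0,1]^d\times\bbG(k,d)$ if, for some
$x$, we have $f(x)=z$ and the Jacobian matrix $f'(x)$ has range $w$.

We observe pairs $(Z_1,W_1),(Z_2,W_2),\dots$. Under the \emph{null hypothesis}
they are independent and uniform in $[0,1]^d\times\bbG(k,d)$. Put
\[
N_n^\to(f)=\#\{i\le n: f\text{ interpolates }(Z_i,W_i)\},\qquad
\rho=\frac{k}{k+(d-k)(k+2)}.
\]
Theorems 1.1 and 1.2 of \cite{A} say that $\max_{f\in\cF}N_n^\to(f)$ lies
between two positive multiples of $n^\rho$ with probability tending to one. We
study the sequence $N^\to(f)=(N_n^\to(f))_{n\ge1}$, where $f$ may depend on all
the data but not on $n$.

Let $q=1/(\rho\theta)$, with $\theta$ and $\kappa$ given by the following table.
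\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccccc}
k&1&2&3&4&\ge5\\ \hline
\theta/(d-k)&1&3/2&3/2&3/2&1+2/k\\
\kappa&0&2/3&0&1/3&0\\ \hline
q\text{ when }d=k+1&4&2&16/9&5/3&(2k+2)/(k+2)
\end{array}
\]
For $u>0$ and for a nonnegative sequence $a=(a_n)_{n\ge1}$, define
\begin{equation}\label{eq:Phi}
\Phi(u)=\frac{u^q}{(1+\log^+(1/u))^{\kappa}},\qquad \Phi(0)=0,\qquad
\Sigma(a)=\sum_{n\ge1}\frac1n\,\Phi\Big(\frac{a_n}{n^\rho}\Big).
\end{equation}

\begin{theorem}\label{th:ub}
Under the null hypothesis, with probability one,
\[
\sup_{f\in\cF}\ \Sigma(N^\to(f))<\infty .
\]
\end{theorem}

Since $N_n^\to(f)$ is nondecreasing in $n$, it follows that almost surely every
$f\in\cF$ has $N_n^\to(f)=o(n^\rho)$. Thus no single surface realizes the lower
bound of \cite{A}, even along a subsequence.

The theorem also gives a sequential test: reject the null hypothesis as soon as
a partial sum of $\Sigma(N^\to(f))$ exceeds $B$ for some $f\in\cF$. The
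probability of ever rejecting wrongly tends to zero as $B\to\infty$. On the
other hand, rejection is certain if one $f\in\cF$ interpolates at least
$n_1(n)$ of the first $n$ pairs for all large $n$, with $\Sigma(n_1)=\infty$.
This covers $n_1(n)=n^\rho/(\log n)^{\rho\theta}$, while the guarantee in
\cite{A} requires a large multiple of $n^\rho$. The gain uses the order of
arrival of the data, and we make no minimax claim for this test.

\begin{theorem}\label{th:lb}
Under the null hypothesis, the following holds with probability one. For every
nonnegative, nondecreasing sequence $a$ with $\Sigma(a)<\infty$, there is
$f\in\cF$, of class $C^2$, such that
\[
N_n^\to(f)\ge a_n\quad\text{for all sufficiently large }n.
\]
\end{theorem}

Together, the two theorems say that a nondecreasing rate $a$ is attained by a
single surface if and only if $\Sigma(a)<\infty$. For instance, the rate
\[
\frac{n^\rho}{\big[(\log n)(\log\log n)^{\xi}\big]^{\rho\theta}}
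\]
is attained exactly when $\xi>1-\kappa$. Up to powers of $\log\log n$, the
boundary is $(n/\log n)^{1/4}$ for curves in the plane and
$n^{1/3}/\sqrt{\log n}$ for surfaces in $\bbR^3$.

Here is an informal explanation of the table. The squared $L^2$ norm of the
second derivatives is a budget that all sample sizes must share. To catch a new
pair, a surface has to change its position and its slope at one point. The
cheapest way to change the slope is a broad bump if $k<2$ and a narrow spike if
$k>2$. For the position, the transition is at $k=4$. At a transition all
intermediate widths contribute equally, which produces the logarithm in $\Phi$.

Section~\ref{sec:jets} states the corresponding results for H\"older functions
with prescribed derivatives. They are proved in Sections~\ref{sec:ub}
and~\ref{sec:lb}, and Theorems~\ref{th:ub} and~\ref{th:lb} are deduced from
them in Sections~\ref{sec:ubF} and~\ref{sec:lbF}. Two analytic lemmas are left
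to the Appendix.

\section{Another Interpolation Problem}\label{sec:jets}

Let $\alpha>0$, let $r$ be the largest integer strictly less than $\alpha$, and
fix an integer $0\le r_0\le r$. For $\beta>0$, let $\cH(\beta)$ be the set of
$C^r$ functions $f:[0,1]^k\to\bbR^{d-k}$ whose partial derivatives satisfy
\[
\|f^{(\bs)}\|_\infty\le\beta\quad(|\bs|\le r),\qquad
\|f^{(\bs)}(x)-f^{(\bs)}(x')\|_\infty\le\beta\|x-x'\|_\infty^{\alpha-r}
\quad(|\bs|=r).
\]
Let $\bS=\{\bs\in\bbN^k:|\bs|\le r_0\}$, where $0\in\bbN$, and let
$D=(d-k)|\bS|$. Write $f^{(\bS)}(x)=(f^{(\bs)}(x))_{\bs\in\bS}\in\bbR^D$.

The data are now independent pairs $(X_i,Y_i)$, $i\ge1$, with a common density
on $[0,1]^k\times\bbR^D$. A function $f$ interpolates $(X_i,Y_i)$ if
$f^{(\bS)}(X_i)=Y_i$, and $N_n(f)$ is the number of $i\le n$ for which this
happens. Put
\[
\gamma_\bs=\alpha-|\bs|,\qquad Q=(d-k)\sum_{\bs\in\bS}\gamma_\bs,\qquad
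\rho=\frac{k}{k+Q},
\]
\[
\theta=(d-k)\sum_{\bs\in\bS}\min\Big\{\frac12,\frac{\gamma_\bs}{k}\Big\},\qquad
\kappa=\frac{d-k}{2\theta}\,\#\{\bs\in\bS:2\gamma_\bs=k\},\qquad
q=\frac1{\rho\theta},
\]
and define $\Phi$ and $\Sigma$ by \eqref{eq:Phi}. For $\alpha=2$ and $r_0=1$
these are the quantities of the Introduction. The lower bounds need the
following condition.
\begin{itemize}
\item[(P)] For some constant function $f_*$, the density is bounded away from
zero on $[0,1]^k\times U$, where $U\subset\bbR^D$ is a neighborhood of
$f_*^{(\bS)}$.
\end{itemize}

\begin{theorem}\label{th:jub}
Suppose that $\alpha$ is an integer and that the density is bounded. For every
$\beta>0$, with probability one,
\[
\sup_{f\in\cH(\beta)}\Sigma(N(f))<\infty .
\]
\end{theorem}

\begin{theorem}\label{th:jlb}
Suppose that $\alpha$ is an integer and that {\rm(P)} holds, and let $\eta>0$.
With probability one, for every nonnegative, nondecreasing sequence $a$ with
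$\Sigma(a)<\infty$, there is $f\in f_*+\cH(\eta)$, of class $C^\alpha$, such
that $N_n(f)\ge a_n$ for all sufficiently large $n$.
\end{theorem}

\begin{theorem}\label{th:frac}
Suppose that $\alpha$ is not an integer and that {\rm(P)} holds, and let
$\eta>0$. There is a constant $A>0$ such that, with probability one, some
$f\in f_*+\cH(\eta)$ has $N_n(f)\ge An^\rho$ for all sufficiently large $n$.
\end{theorem}

\noindent{\bf Remark.} In \cite[Section 2]{A}, $r_0\ge1$, the data are uniform
on $[0,1]^d\times[-\beta,\beta]^{D-(d-k)}$, and the functions are those of
$\cH(\beta)$ with values in $[0,1]^{d-k}$. The maximum of $N_n$ is shown there
to be of order $n^\rho$. Our theorems apply to that model: take $\eta$ and all
the components of $f_*$ equal to $\min\{1,\beta\}/2$. So a single function
attains the order $n^\rho$ if and only if $\alpha$ is not an integer. The case
$r_0=0$ concerns points without derivatives, as in \cite{ADHT}.

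\medskip

We collect some notation for the proofs. The letters $c,C$ denote positive
constants that depend only on the fixed parameters and on the density, and may
change from line to line. The relation $\asymp$ is equality up to such factors.
The function $\Phi$ is increasing, and
\begin{equation}\label{eq:scal}
v^{q+\kappa}\,\Phi(u)\le\Phi(vu)\le v^q\,\Phi(u),\qquad u\ge0,\quad 0<v\le1,
\end{equation}
because $1+\log^+(1/(vu))\le(1+\log^+(1/u))/v$. For $L\in\bbN$, let
\begin{equation}\label{eq:h}
h_\bs(L)=\Big(2^{-kL}\sum_{l=0}^L2^{l(k-2\gamma_\bs)}\Big)^{1/2},\qquad
V(L)=\prod_{\bs\in\bS}h_\bs(L)^{d-k}.
\end{equation}
In both proofs, $h_\bs(L)$ is the amount by which an energy $2^{-kL}$ can move
the derivative $f^{(\bs)}$ at one point of a unit cell. According as
$2\gamma_\bs$ is larger than, equal to, or smaller than $k$, it is of order
$2^{-kL/2}$, $2^{-kL/2}\sqrt{1+L}$, or $2^{-\gamma_\bs L}$. Hence
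\begin{equation}\label{eq:V}
V(0)=1,\qquad V(L)\asymp\big(2^{-kL}(1+L)^{\kappa}\big)^{\theta},\qquad
\Phi\big(V(L)^\rho\big)\asymp2^{-kL}.
\end{equation}

\section{Proof of Theorem \ref{th:jub}}\label{sec:ub}

We distribute the energy of $f$ among the generations of points that it
interpolates. We then show, by a first moment bound, that a generation with
little energy cannot arrive early. A volume bound of this kind, for paths and a
single sample size, is used in \cite{BT}.

We may assume that all the $X_i$ lie in $[0,1)^k$. Let $\cD_j$ be the partition
of $[0,1)^k$ into half-open dyadic cubes of side $2^{-j}$, called cubes of
level $j$. Fix an orthonormal basis of the polynomials of degree at most
$\alpha$ in $L^2([0,1)^k)$. Rescale it to an orthonormal family $(\phi_{I,a})_a$
in $L^2(I)$ for each dyadic cube $I$, extended by zero outside $I$. Derivatives
of piecewise polynomials are taken piece by piece, so that
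\begin{equation}\label{eq:basis}
|\phi_{I,a}^{(\bs)}|\le C\,2^{j(k/2+|\bs|)},\qquad I\in\cD_j,\ \bs\in\bS.
\end{equation}
Let $\Pi_j$ be the orthogonal projection, applied to each component, onto the
span of the $\phi_{I,a}$ with $I\in\cD_j$. Let $\Pi_{-1}=0$.

\begin{lemma}\label{lem:exp}
There is a constant $C_0$ such that every $f\in\cH(\beta)$ has an expansion
\[
\Pi_jf-\Pi_{j-1}f=C_0\,2^{-j\alpha}\sum_{I\in\cD_j}\sum_ac_{I,a}\,\phi_{I,a},
\qquad j\ge0,
\]
in which the numbers $e_I=\sum_a\|c_{I,a}\|^2$ have sum at most $1$ over all
dyadic cubes. Moreover,
$\|f^{(\bs)}-(\Pi_jf)^{(\bs)}\|_\infty\le C\,2^{-j\gamma_\bs}$ for all
$\bs\in\bS$ and $j\ge0$.
\end{lemma}
This is a dyadic form of a theorem of Dorronsoro \cite{D}. A proof is given in
Appendix~\ref{app:exp}.

Let $\bx=(x_1,x_2,\dots)$ be a finite or infinite sequence in $[0,1)^k$. Define
the \emph{rank} of $I\in\cD_j$ by
\[
\tau(I)=\min\big\{2^{kj},\ \inf\{i:x_i\in I\}\big\}.
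\]
Put $m_t=2^{kt}$ and $\delta=1/D$. If $\bx$ has at least $m_t$ terms, the
energy of generation $t\in\bbN$ is
\[
E_t(f;\bx)=\sum_{I:\ \tau(I)\le m_t}\Big(\frac{\tau(I)}{m_t}\Big)^{\delta}e_I .
\]
It is at most $1$, and it depends on $\bx$ only through $x_1,\dots,x_{m_t}$.
Summing a geometric series for each cube gives
\begin{equation}\label{eq:budget}
\sum_tE_t(f;\bx)\le\frac1{1-2^{-k\delta}} .
\end{equation}

\begin{lemma}\label{lem:vol}
Let $t,L\in\bbN$ and $m=m_t$. The set of all $(x_i,f^{(\bS)}(x_i))_{i\le m}$,
with $\bx\in([0,1)^k)^m$, $f\in\cH(\beta)$ and $E_t(f;\bx)\le2^{-kL}$, is
contained in a Borel set of Lebesgue measure at most
$\big(C\,2^{-tQ}\,V(L)\big)^m$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:vol}]
Fix $\bx$. Let $\pi_i$ be the smallest $l$ such that $x_l$ and $x_i$ lie in the
same cube of level $t$. For $f$ as in the statement, set
\[
z_{i,\bs}=\frac{f^{(\bs)}(x_i)}{2^{-t\gamma_\bs}h_\bs(L)},\qquad
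u_{I,a}=(m\,2^{kL})^{1/2}\Big(\frac{\tau(I)}m\Big)^{\delta/2}c_{I,a},
\]
where $I$ runs over the cubes of level at most $t+L$ that contain some $x_i$.
These cubes have rank at most $m$, so $\|u\|^2\le m$.

Write $f=\Pi_{t+L}f+(f-\Pi_{t+L}f)$. Since $h_\bs(L)\ge2^{-L\gamma_\bs}$,
Lemma~\ref{lem:exp} gives $z=Tu+v$, where $\|v\|^2\le Cm$ and the matrix $T$
does not depend on $f$. Let $M=[\,T\ \ \mathrm{Id}\,]$, which has $Dm$ rows.
Then $z$ lies in the image under $M$ of a ball of radius $C\sqrt m$. A ball of
this radius in $\bbR^{Dm}$ has volume at most $C^m$. So the image is an
ellipsoid, depending measurably on $\bx$, of volume at most
\begin{equation}\label{eq:ell}
C^m\det(MM^\top)^{1/2}.
\end{equation}

Consider a row of $T$ associated with $(i,\bs)$. At each level $j$ it has a
bounded number of nonzero entries, all associated with the cube $I\in\cD_j$
that contains $x_i$. By \eqref{eq:basis}, their squares are at most
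\begin{equation}\label{eq:entry}
C\,\frac{2^{-kL}}{h_\bs(L)^2}\;2^{(j-t)(k-2\gamma_\bs)}
\Big(\frac m{\tau(I)}\Big)^{\delta}.
\end{equation}
If $j\ge t$, then $\tau(I)\ge\pi_i$. By \eqref{eq:h}, the levels $t,\dots,t+L$
therefore contribute at most $C(m/\pi_i)^\delta$ to the squared norm of the row.

The entries at levels $j<t$ can be large, but they occupy few columns. Let
$M_1$ be obtained from $M$ by dividing each column associated with a cube
$I\in\cD_j$, $j<t$, by
\[
\lambda_I=2^{\alpha(t-j)}\big(m/\tau(I)\big)^{\delta/2}\ge1 .
\]
As $h_\bs(L)^2\ge2^{-kL}$ and $\gamma_\bs\le\alpha$, this reduces the bound
\eqref{eq:entry} to $C\,2^{-k(t-j)}$. So each of the $D$ rows of $M_1$
associated with $i$ has squared norm at most $C(m/\pi_i)^\delta$, and
Hadamard's inequality yields
\[
\det(M_1M_1^\top)^{1/2}\le C^m\prod_{i=1}^m(m/\pi_i)^{1/2}.
\]
Distinct cubes of level $j$ are first visited at distinct times, so the $l$-th
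smallest of their ranks is at least $l$. Thus
$\prod_{I\in\cD_j}\tau(I)\ge(2^{kj})!\ge(2^{kj}/e)^{2^{kj}}$, and
\[
\sum_{j<t}\sum_{I\in\cD_j}\log\lambda_I\le C\sum_{j<t}2^{kj}(t-j)\le Cm .
\]
Each cube accounts for a bounded number of columns. Hence each maximal minor of
$M$ is, in absolute value, at most $C^m$ times the same minor of $M_1$. By the
Cauchy--Binet formula, \eqref{eq:ell} is at most $C^m\prod_i(m/\pi_i)^{1/2}$.

Passing from $z$ back to $(f^{(\bS)}(x_i))_{i\le m}$ multiplies volumes by
$(2^{-tQ}V(L))^m$. It remains to integrate over $\bx$. The index $\pi_i$
depends only on $x_1,\dots,x_i$. Given $x_1,\dots,x_{i-1}$ and $l<i$, the set
of $x_i$ with $\pi_i=l$ has measure at most $1/m$. Therefore
\[
\int(m/\pi_i)^{1/2}\,dx_i\le(m/i)^{1/2}+\frac1m\sum_{l<i}(m/l)^{1/2}
\le3\,(m/i)^{1/2}.
\]
Integrating in the order $x_m,\dots,x_1$, we get
$\int\prod_i(m/\pi_i)^{1/2}d\bx\le3^m(m^m/m!)^{1/2}\le(3\sqrt e)^m$.
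\end{proof}

Consider the event that some $f\in\cH(\beta)$ interpolates $m=m_t$ pairs, with
indices $i_1<\dots<i_m\le n$, and that
$E_t(f;X_{i_1},\dots,X_{i_m})\le2^{-kL}$. The density is bounded and
$2^{-tQ}/m=m^{-1/\rho}$. So by Lemma~\ref{lem:vol}, this event is contained in
one of probability at most
\[
\binom nm\big(C\,2^{-tQ}V(L)\big)^m\le\big(C_1\,n\,m^{-1/\rho}\,V(L)\big)^m .
\]
For $n=\lfloor m^{1/\rho}/(2C_1V(L))\rfloor$ the bound is at most $2^{-m}$.
Since $\sum_t(t+1)2^{-m_t}<\infty$, there is almost surely a $t_0$ such that,
with this choice of $n$, none of these events occurs for $t\ge t_0$ and
$0\le L\le t$.

Now take any $f\in\cH(\beta)$. Let $\bx$ list the locations of the pairs that
it interpolates, in order of arrival, and write $E_t=E_t(f;\bx)$. Let $n_t$ be
the first $n$ with $N_n(f)=m_t$. We consider only the $t$ for which $n_t$
exists. For $t\ge t_0$, let $L$ be the largest integer in $[0,t]$ with
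$E_t\le2^{-kL}$. Then $n_t\ge m_t^{1/\rho}/(2C_1V(L))$, so \eqref{eq:scal} and
\eqref{eq:V} give
\[
\Phi(m_t/n_t^\rho)\le C\,\Phi\big(V(L)^\rho\big)\le C\,2^{-kL}
\le C\,(E_t+2^{-kt}).
\]
Group the indices $n$ according to the $t$ for which $m_t\le N_n(f)<m_{t+1}$.
By \eqref{eq:scal},
\[
\Sigma(N(f))\le\sum_t\sum_{n\ge n_t}\frac1n\,\Phi\Big(\frac{2^km_t}{n^\rho}\Big)
\le C\sum_t\Phi\Big(\frac{m_t}{n_t^\rho}\Big)
\le C\sum_{t<t_0}\Phi(m_t)+C\sum_t(E_t+2^{-kt}).
\]
By \eqref{eq:budget}, the right side has a finite bound that does not depend on
$f$. \qed

\section{Proof of Theorems \ref{th:jlb} and \ref{th:frac}}\label{sec:lb}

As in \cite[Section 4]{A}, we catch one pair per cell of a grid by adding a
bump. We do so on a sequence of finer and finer grids, skipping the cells where
the top derivative has become too large. Stopping rules of this type are
familiar from the lower bound of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} for
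optimal matching.

Until further notice $\alpha$ is an integer. We write $\nabla^jg$ for the array
of partial derivatives of order $j$, and $|\nabla^jg|$ for its Euclidean norm.
Fix a smooth function $\chi$ on $\bbR^k$ that equals $1$ for
$\|x\|_\infty\le1/10$ and $0$ for $\|x\|_\infty\ge1/5$. Put
$\psi_\bs(x)=\chi(x)\,x^\bs/\bs!$.

\begin{lemma}\label{lem:bump}
For $\bs\in\bS$ and $L\in\bbN$ there is a smooth function $\psi=\psi_{\bs,L}$,
supported in $\{\|x\|_\infty\le1/5\}$, with the following properties.
\begin{itemize}
\item[\rm(i)] $\psi^{(\bs)}(0)=h_\bs(L)$, and $\psi^{(\bs')}(0)=0$ for all other
$\bs'\in\bS$.
\item[\rm(ii)] $|\nabla^j\psi|\le C$ for $0\le j<\alpha$.
\item[\rm(iii)] The function
$w(x)=|\nabla^\alpha\psi(x)|+\|x\|_\infty|\nabla^{\alpha+1}\psi(x)|$ satisfies
$w\le C$ and $\int w^2\le C\,2^{-kL}$.
\end{itemize}
\end{lemma}
These are versions of the usual test functions for the capacity of a point.
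They are constructed in Appendix~\ref{app:bump}.

\medskip\noindent{\bf The construction.}
In this section, $R=400$, $\ell_t=R^{-t}$ and $m_t=R^{kt}$. Three constants
$K$, $\eps\le1$ and $\lambda\ge1$ will be chosen below, in this order. Let
$\eps_p=2^{-p}\eps$.

A \emph{schedule} is a finite or infinite sequence of triples $(j_t,L_t,p_t)$
of integers in $[0,t^2]$, indexed by consecutive integers $t\ge t_1\ge1$. We
require that $j_t\ge1$ be strictly increasing, that $p_t\ge1$ be nondecreasing,
and that
\begin{equation}\label{eq:sched}
\eps_{p_t}^D\,V(L_t)\ge\lambda\,m_t^{1/\rho}\,2^{-j_t}.
\end{equation}
The stages with a common value of $p_t$ form a \emph{block}. We write
$b_t=2^{-kL_t}$.

Given a schedule, we start from $f_{t_1-1}=f_*$ and define
$f_t=f_{t-1}+\eps_{p_t}g_t$, where $g_t$ is obtained as follows. Let $G_t$ be
the sum of the $g_{t'}$ over the stages $t'<t$ in the block of $t$. Divide
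$[0,1]^k$ into $m_t$ cubes of side $\ell_t$. Such a cube $I$ is
\begin{itemize}
\item \emph{far} if, for every $t'<t$, its supnorm distance to each location
selected at stage $t'$ is at least $\sqrt{\ell_t\ell_{t'}}$;
\item \emph{active} if it is far and $|\nabla^\alpha G_t|\le K$ on $I$.
\end{itemize}
For an active cube $I$, let $\frac12I$ be the concentric cube of half the side,
and define the box
\[
B_I=\Big\{(x,y):\ x\in\tfrac12I,\ \
\|y^\bs-f_{t-1}^{(\bs)}(x)\|_\infty\le\eps_{p_t}\ell_t^{\gamma_\bs}h_\bs(L_t)
\ \text{ for all }\bs\in\bS\Big\}.
\]
Call $B_I$ \emph{empty} if it contains no pair $(X_i,Y_i)$ with
$2^{j_t-1}\le i<2^{j_t}$. Otherwise, select the first such pair, call it
$(X,Y)$, and set
\[
g_I(x)=\ell_t^\alpha\sum_{\bs\in\bS}\zeta^\bs\,
\psi_{\bs,L_t}\Big(\frac{x-X}{\ell_t}\Big),\qquad
\zeta^\bs=\frac{Y^\bs-f_{t-1}^{(\bs)}(X)}
{\eps_{p_t}\ell_t^{\gamma_\bs}h_\bs(L_t)}\in[-1,1]^{d-k}.
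\]
Let $g_t$ be the sum of these functions.

Each $g_I$ is supported in the interior of $I$. So by Lemma~\ref{lem:bump}(i),
$f_t$ interpolates the pairs selected at stage $t$. It still interpolates those
selected earlier, because $g_t$ vanishes near their locations.

At most $\ell_{t'}^{-k}$ locations are selected at stage $t'$. The cubes of
stage $t$ that are too close to one of them lie in a supnorm ball of radius
$2\sqrt{\ell_t\ell_{t'}}$ around it. Hence the proportion of cubes that are not
far is at most
\begin{equation}\label{eq:far}
\sum_{t'<t}4^k(\ell_t/\ell_{t'})^{k/2}\le\frac{4^k}{20^k-1}<\frac14 .
\end{equation}

\begin{lemma}\label{lem:det}
There are constants $K$, $C$ and $c_1>0$, independent of $\eps$, $\lambda$, the
schedule and the data, such that at every stage $t$:
\begin{itemize}
\item[\rm(i)] $|\nabla^j(G_t+g_t)|\le C$ for $0\le j\le\alpha$;
\item[\rm(ii)] if the sum of the $b_{t'}$ over the block of $t$ is at most
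$c_1$, then at least $m_t/2$ cubes are active.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Let $F_t$ be the union of the far cubes of stage $t$. The bumps of one stage
have disjoint supports. Therefore, whatever the value of $K$,
Lemma~\ref{lem:bump} gives
\begin{equation}\label{eq:g1}
|\nabla^jg_t|\le C\ell_t^{\alpha-j}\quad(0\le j\le\alpha),\qquad
\|\nabla^\alpha g_t\|_{L^2}^2\le Cb_t,
\end{equation}
and, for $t'<t$,
\begin{equation}\label{eq:g2}
\sup_{F_t}|\nabla^{\alpha+1}g_{t'}|\le\frac C{\sqrt{\ell_t\ell_{t'}}},\qquad
\|\nabla^{\alpha+1}g_{t'}\|_{L^2(F_t)}^2\le\frac{Cb_{t'}}{\ell_t\ell_{t'}} .
\end{equation}
By \eqref{eq:g2}, the oscillation of $\nabla^\alpha G_t$ on a far cube is at
most $C\sum_{t'<t}(\ell_t/\ell_{t'})^{1/2}\le C_2$. We choose $K=C_2+1$.

For $j<\alpha$, (i) follows by summing \eqref{eq:g1}. For $j=\alpha$, note that
$g_t$ vanishes outside the active cubes, and that $|\nabla^\alpha G_t|\le K$ on
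them. Induction along the block gives $|\nabla^\alpha(G_t+g_t)|\le K+C$.

For (ii), note that $\nabla^\alpha g_t$ vanishes outside $F_t$ and has mean zero
on each cube of stage $t$. For $t'<t$, subtract from $\nabla^\alpha g_{t'}$ its
mean on each such cube. The Poincar\'e and Cauchy--Schwarz inequalities give
\[
\big|\langle\nabla^\alpha g_{t'},\nabla^\alpha g_t\rangle_{L^2}\big|
\le C\ell_t\,\|\nabla^{\alpha+1}g_{t'}\|_{L^2(F_t)}\,\|\nabla^\alpha g_t\|_{L^2}
\le CR^{-(t-t')/2}\,(b_t+b_{t'}).
\]
This holds for any two stages. Expanding the square, we obtain
$\|\nabla^\alpha G_t\|_{L^2}^2\le Cc_1$, which is at most $1/4$ for a suitable
$c_1$. By the choice of $K$, we have $|\nabla^\alpha G_t|\ge1$ throughout any
cube that is far but not active. So the proportion of such cubes is at most
$1/4$, and (ii) follows from \eqref{eq:far}.
\end{proof}

Summing (i) over the blocks gives $|\nabla^j(f_t-f_*)|\le C\eps$ for
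$j\le\alpha$. The half-widths of the boxes are also at most $C\eps$. We fix
$\eps$ so small that, for every schedule, $f_t-f_*\in\cH(\eta)$ and all the
boxes lie in $[0,1]^k\times U$.

\begin{lemma}\label{lem:hit}
If $\lambda$ is large enough, then with probability one there is $t_0$ such
that, for every schedule and every stage $t\ge t_0$, fewer than $m_t/4$ boxes
are empty.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:hit}]
Fix a schedule up to stage $t$, and condition on the pairs of index less than
$2^{j_t-1}$. This determines the boxes of stage $t$. They are disjoint, and by
(P) and \eqref{eq:sched} each has probability at least
\[
c\,\eps_{p_t}^D\,\ell_t^{k+Q}\,V(L_t)\ge c\,\lambda\,2^{-j_t}.
\]
A given family of at least $m_t/4$ boxes is thus missed by the next $2^{j_t-1}$
pairs with probability at most $\exp(-c\lambda m_t/8)$. There are at most
$2^{m_t}$ families. So for $\lambda$ large, the probability that at least
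$m_t/4$ boxes are empty is at most $e^{-m_t}$. There are at most
$t(t^2+1)^{3t}$ schedules that end at stage $t$, and
$\sum_tt(t^2+1)^{3t}e^{-m_t}<\infty$. The Borel--Cantelli lemma concludes.
\end{proof}

\noindent{\bf Choice of a schedule.}
We work on the event of Lemma~\ref{lem:hit}. Let $a$ be nondecreasing with
$\Sigma(a)<\infty$. Replacing $a_n$ by $\max\{a_n,n^{\rho/2}\}$, we may assume
that $a_n\ge n^{\rho/2}$. For large $t$, let
\[
\bar\jmath_t=\max\{j:a_{2^j}\le m_{t-1}/4\},\qquad
\bar u_t=m_t\,2^{-\rho\bar\jmath_t}.
\]
Then $\bar\jmath_t\le Ct$. If $n\ge2^{\bar\jmath_t+1}$, then $m_t<4R^ka_n$. So
by \eqref{eq:scal},
\[
\sum_t\Phi(\bar u_t)
\le C\sum_t\sum_{n\ge2^{\bar\jmath_t+1}}\frac1n\,\Phi\Big(\frac{m_t}{n^\rho}\Big)
\le C\sum_n\frac1n\sum_{t:\,m_t<4R^ka_n}\Phi\Big(\frac{m_t}{n^\rho}\Big)
\le C\,\Sigma(a).
\]
In particular $\bar u_t\to0$, so that $\bar\jmath_t\ge2t$ for large $t$. For
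such $t$, put
\[
j_t=\min_{t'\ge t}\big(\bar\jmath_{t'}-(t'-t)\big),\qquad
u_t=m_t\,2^{-\rho j_t}=\max_{t'\ge t}\,(2^\rho/R^k)^{t'-t}\,\bar u_{t'} .
\]
The sequence $j_t$ is strictly increasing, and $1\le j_t\le\bar\jmath_t$. Since
$2^\rho<R^k$, \eqref{eq:scal} gives $\sum_t\Phi(u_t)<\infty$.

Fix $p\ge1$. For large $t$ we have $\lambda\eps_p^{-D}u_t^{1/\rho}\le1$, so
there is a largest integer $L=L(t,p)\ge0$ with
$V(L)\ge\lambda\eps_p^{-D}u_t^{1/\rho}$. By maximality, \eqref{eq:V} and
\eqref{eq:scal},
\[
2^{-kL}\le C\,\Phi\big(V(L+1)^\rho\big)\le C(p)\,\Phi(u_t).
\]
We can therefore choose $t_1<t_2<\cdots$ such that $L(t,p)$ is defined for
$t\ge t_p$ and $\sum_{t\ge t_p}2^{-kL(t,p)}\le c_1$. For $t_p\le t<t_{p+1}$,
set $p_t=p$ and $L_t=L(t,p)$.

Then \eqref{eq:sched} holds. Also $p_t\le t$ and $j_t\le Ct$, while
$L_t\le Ct$ follows from $V(L_t)\ge2^{-j_t}$ and \eqref{eq:V}. So these triples
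form a schedule if $t_1$ is large enough.

Every block is finite. By Lemma~\ref{lem:det}(i), block $p$ adds to $f_*$ a
smooth function of $C^\alpha$ norm at most $C\eps_p$. The sum of these
contributions converges in $C^\alpha$, and the limit $f\in f_*+\cH(\eta)$
interpolates all the selected pairs. By Lemmas~\ref{lem:det}(ii)
and~\ref{lem:hit}, at least $m_t/4$ pairs are selected at each late stage $t$.
If $2^{j_t}\le n<2^{j_{t+1}}$, then $n\le2^{\bar\jmath_{t+1}}$, and so
\[
N_n(f)\ge m_t/4\ge a_n .
\]
This proves Theorem~\ref{th:jlb}. \qed

\medskip\noindent{\bf Non-integer smoothness.}
Now let $r<\alpha<r+1$. We run the same construction with
$\psi_{\bs,0}=\psi_\bs$, with every far cube declared active, and with
\[
L_t=0,\qquad p_t=1,\qquad
j_t=\big\lceil\log_2\big(\lambda\eps_1^{-D}m_t^{1/\rho}\big)\big\rceil
\]
for large $t$. Here $h_\bs(0)=1$, and $|\nabla^jg_t|\le C\ell_t^{\alpha-j}$ for
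$j\le r+1$. Thus $\sum_tg_t$ converges absolutely in $C^r$, with norm at most
$C$. For $\Delta=\|x-x'\|_\infty$,
\[
\sum_t|\nabla^rg_t(x)-\nabla^rg_t(x')|
\le C\sum_{\ell_t\le\Delta}\ell_t^{\alpha-r}
+C\sum_{\ell_t>\Delta}\Delta\,\ell_t^{\alpha-r-1}\le C\Delta^{\alpha-r},
\]
because $0<\alpha-r<1$. So for small $\eps$, all the boxes lie in
$[0,1]^k\times U$ and $f=\lim f_t$ belongs to $f_*+\cH(\eta)$. The bound
\eqref{eq:far} and the proof of Lemma~\ref{lem:hit} are unchanged. Almost
surely, for large $t$ and $2^{j_t}\le n<2^{j_{t+1}}$, we get
$N_n(f)\ge m_t/4\ge An^\rho$. This proves Theorem~\ref{th:frac}. \qed

\section{Proof of Theorem \ref{th:ub}}\label{sec:ubF}

We cover each surface by a bounded number of graphs, and apply
Theorem~\ref{th:jub} with $\alpha=2$ and $r_0=1$.

For a set $\sigma$ of $k$ coordinates, let $P_\sigma:\bbR^d\to\bbR^k$ be the
projection onto these coordinates and $P_\sigma^\perp:\bbR^d\to\bbR^{d-k}$ the
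projection onto the others.

\begin{lemma}\label{lem:chart}
If $W$ is uniform in $\bbG(k,d)$, then almost surely
$W=\{z:P_\sigma^\perp z=A^\sigma P_\sigma z\}$ for a unique $(d-k)\times k$
matrix $A^\sigma$. This matrix has a bounded, continuous and positive density.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chart}]
Realize $W$ as the range of a $d\times k$ matrix $\Gamma$ with independent
standard normal entries, and let $\Gamma_1=P_\sigma\Gamma$. Then
$A^\sigma=P_\sigma^\perp\Gamma\,\Gamma_1^{-1}$. Conditioning on $\Gamma_1$, we
find that its density at $A$ is
\[
(2\pi)^{-k(d-k)/2}\;\mathbf{E}\Big\{|\det\Gamma_1|^{d-k}
\exp\big(-\tfrac12\operatorname{tr}(A\Gamma_1\Gamma_1^\top A^\top)\big)\Big\},
\]
which has the stated properties.
\end{proof}

For each $\sigma$, the pairs $X_i=P_\sigma Z_i$,
$Y_i=(P_\sigma^\perp Z_i,A_i^\sigma)$ are therefore independent, with a common
bounded density. Let $N_n^\sigma$ be the count of Section~\ref{sec:jets} for
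these data.

\begin{lemma}\label{lem:graphs}
There are constants $J$ and $\beta'$, depending only on $k,d,\beta$, with the
following property. For every $f\in\cF$, there are coordinate sets
$\sigma_1,\dots,\sigma_J$ and functions $g_1,\dots,g_J\in\cH(\beta')$ such that
$N_n^\to(f)\le\sum_{l=1}^JN_n^{\sigma_l}(g_l)$ for all $n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:graphs}]
We use Whitney's extension theorem in the following form
\cite[Chapter VI, Theorem 4]{S}. Let $F\subset\bbR^k$ be closed, and let
$g:F\to\bbR^{d-k}$ and $A:F\to\bbR^{(d-k)\times k}$ be bounded by $B$. Suppose
that, for all $u,\tilde u\in F$,
\[
\|A(\tilde u)-A(u)\|\le B\|\tilde u-u\|,\qquad
\|g(\tilde u)-g(u)-A(u)(\tilde u-u)\|\le B\|\tilde u-u\|^2 .
\]
Then $g$ has a $C^1$ extension to $\bbR^k$ with $g'=A$ on $F$, such that $g$,
$g'$ and the Lipschitz constant of $g'$ are bounded by $C(k,d)B$.

Let $f\in\cF$. Then $f'$ is bounded by $C$ and is $C$-Lipschitz. By the first
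and third conditions defining $\cF$, each column of $f'(x)$ is at distance at
least $c$ from the span of the others. Hence $\|f'(x)v\|\ge c\|v\|$ for all
$v$. By the Cauchy--Binet formula, for each $x$ there is $\sigma$ with
$|\det P_\sigma f'(x)|\ge c$, and thus $\|(P_\sigma f'(x))^{-1}\|\le C_3$ in
operator norm.

Divide $[0,1]^k$ into $J$ equal closed cubes, so small that $f'$ varies by at
most $1/(2C_3)$ on each. Fix one such cube $I$, take $\sigma$ adapted to its
center, and drop $\sigma$ from the notation. For $x,\tilde x\in I$,
\[
\|(Pf'(x))^{-1}\|\le2C_3,\qquad
\|Pf(\tilde x)-Pf(x)\|\ge\|\tilde x-x\|/(2C_3).
\]
On the compact set $F=Pf(I)$ we may thus define, for $u=Pf(x)$,
\[
g(u)=P^\perp f(x),\qquad A(u)=P^\perp f'(x)\,(Pf'(x))^{-1}.
\]
Both are bounded by $C$, and $A$ is $C$-Lipschitz. Let $\tilde u=Pf(\tilde x)$.
Since $(P^\perp-A(u)P)f'(x)=0$,
\[
g(\tilde u)-g(u)-A(u)(\tilde u-u)
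=(P^\perp-A(u)P)\big(f(\tilde x)-f(x)-f'(x)(\tilde x-x)\big),
\]
which has norm at most $C\|\tilde x-x\|^2\le C\|\tilde u-u\|^2$. So $g$ extends
to an element of $\cH(\beta')$. If $f$ interpolates $(Z_i,W_i)$ at a point of
$I$, then $g(PZ_i)=P^\perp Z_i$ and $g'(PZ_i)=A_i^\sigma$. Summing over the $J$
cubes proves the lemma.
\end{proof}

By Lemma~\ref{lem:graphs} and \eqref{eq:scal},
\[
\sup_{f\in\cF}\Sigma(N^\to(f))\le J^{1+q+\kappa}\,
\max_\sigma\sup_{g\in\cH(\beta')}\Sigma(N^\sigma(g)).
\]
The right side is almost surely finite by Theorem~\ref{th:jub}. \qed

\section{Proof of Theorem \ref{th:lb}}\label{sec:lbF}

Take $\sigma=\{1,\dots,k\}$. By Lemma~\ref{lem:chart}, the corresponding data
satisfy (P) with $f_*=(1/2,\dots,1/2)$. Apply Theorem~\ref{th:jlb} with
$\alpha=2$, $r_0=1$ and $\eta=1/(2\sqrt d)$. Almost surely, for every
nonnegative, nondecreasing $a$ with $\Sigma(a)<\infty$, it provides a $C^2$
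function $g\in f_*+\cH(\eta)$ with $N_n^\sigma(g)\ge a_n$ for large $n$. The
map $f(x)=(x,g(x))$ has $N_n^\to(f)=N_n^\sigma(g)$.

It remains to check that $f\in\cF$. This map is injective and takes values in
$[0,1]^d$. It satisfies $\|\partial_if(x)\|_\infty=1$ and
$\|\partial_{ij}f(x)\|_\infty\le\eta\le\beta$. The $i$-th coordinate equals $1$
on $\partial_if(x)$ and vanishes on the span of the other first partial
derivatives, while $\|\partial_if(x)\|\le\sqrt2$. So the angle between this
vector and that span is at least $\pi/4>1/(2\beta(d-k))$. \qed

\appendix

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

The derivatives of order $\alpha-1$ of $f$ are Lipschitz, so $f$ has norm at
most $C$ in the Sobolev space $W^{\alpha,2}((0,1)^k)$. There is a bounded
extension operator from this space to $W^{\alpha,2}(\bbR^k)$
\cite[Chapter VI, Theorem 5]{S}. Extend $f$, and let $f_j$ be the function whose
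Fourier transform is $\hat f(\omega)1_{\{\|\omega\|\le2^j\}}$. The Poincar\'e
inequality, applied $\alpha+1$ times on each cube of level $j$, gives
\[
\|f_j-\Pi_jf_j\|_{L^2([0,1]^k)}\le
C\,2^{-j(\alpha+1)}\|\nabla^{\alpha+1}f_j\|_{L^2(\bbR^k)} .
\]
Since $\mathrm{Id}-\Pi_j$ is a contraction, Plancherel's identity yields
\[
4^{j\alpha}\|f-\Pi_jf\|_{L^2([0,1]^k)}^2\le C\int\|\hat f(\omega)\|^2
\Big(4^{j\alpha}1_{\{\|\omega\|>2^j\}}
+4^{-j}\|\omega\|^{2\alpha+2}1_{\{\|\omega\|\le2^j\}}\Big)d\omega .
\]
The sum over $j\ge0$ of the expression in parentheses is at most
$C\|\omega\|^{2\alpha}$, so the left sides have sum at most $C$. As
$\|\Pi_jf-\Pi_{j-1}f\|_{L^2}\le\|f-\Pi_{j-1}f\|_{L^2}$ and $f$ is bounded, we
obtain
\[
C_0^2\sum_Ie_I=\sum_{j\ge0}4^{j\alpha}\|\Pi_jf-\Pi_{j-1}f\|_{L^2}^2\le C .
\]
The first claim follows by choosing $C_0$ large.

For the second, let $x\in I\in\cD_j$, and let $T$ be the Taylor polynomial of
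$f$ at $x$ of degree $\alpha-1$. Then $T^{(\bs)}(x)=f^{(\bs)}(x)$ for
$\bs\in\bS$, and $\|f-T\|\le C2^{-j\alpha}$ on $I$. On $I$, the polynomial
$\Pi_jf-T=\Pi_j(f-T)$ therefore has $L^2$ norm at most $C2^{-j(\alpha+k/2)}$.
By \eqref{eq:basis}, its derivative of index $\bs$ is bounded by
$C2^{-j\gamma_\bs}$. \qed

\section{Proof of Lemma \ref{lem:bump}}\label{app:bump}

Write $\gamma=\gamma_\bs$ and $h=h_\bs(L)$, and define
\[
\psi(x)=\sum_{l=0}^Lv_l\,2^{-l\alpha}\,\psi_\bs(2^lx),\qquad
v_l=\frac{2^{-kL}\,2^{l(k-\gamma)}}h .
\]
By \eqref{eq:h},
\[
\sum_{l=0}^Lv_l\,2^{-l\gamma}=h,\qquad\sum_{l=0}^Lv_l^2\,2^{-kl}=2^{-kL}.
\]
The first identity shows that $\psi(x)=h\,x^\bs/\bs!$ near the origin, which is
(i). The second shows that $v_l^2\le2^{k(l-L)}\le1$. So for $j<\alpha$ we have
$|\nabla^j\psi|\le C\sum_l2^{-l(\alpha-j)}\le C$, which is (ii).

Since $|\bs|<\alpha$, the derivatives of orders $\alpha$ and $\alpha+1$ of the
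$l$-th term vanish outside the shell $\{1/10<2^l\|x\|_\infty<1/5\}$. These
shells are disjoint. The $l$-th one has volume at most $2^{-kl}$, and
$w\le Cv_l$ on it. Hence $w\le C$ and
$\int w^2\le C\sum_lv_l^22^{-kl}=C2^{-kL}$, which is (iii). \qed

\end{document}
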